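# FedPar: Optimal Straggler Resilience for Private Split Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedVS protocol of Li, Yao and Liu trains a split model over $N$ clients with perfect privacy against $T$ colluders. Each client stores shares amounting to a $1/K$ fraction of the data, and $N-2K-2T+1$ stragglers are tolerated. We determine the best possible resilience at this storage rate and in this threat model. When the features are evenly divided, it is exactly
$$\left\lfloor \frac{N(N-T)}{N+K}\right\rfloor .$$
We also give the exact answer for uneven divisions. It is always at least $N-K-T$.

The bound is attained by a protocol, FedPar, that stores shares of parities taken across clients. It runs for any number of rounds and, unlike FedVS, needs nothing from stragglers in either the forward or the backward pass. The converse covers nonlinear and interactive protocols. We also show that if the server may collude with clients and at most $2T$ clients respond, then storage quadratic in the number of samples is necessary and sufficient.

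## 1 Introduction

In vertical federated learning (VFL), several clients hold different features of the same samples. In its split form, each client applies a local model to its features. A server combines the resulting embeddings, evaluates its own model, and returns a gradient. A slow client therefore withholds part of every sample, and the embeddings it sends can expose its data.

FedVS (Li et al., 2023) treats both problems by secret sharing data and models with Lagrange coded computing. Each client uploads a product of shares, so the server needs $2(K+T-1)+1$ responses. This leaves two limitations. First, the responding clients must have an honest majority. Second, resilience covers only the upload. In every round, each client must still update and reshare its own model, or its features are left out. This leads to our question:

*How many stragglers can private, lossless split VFL tolerate with the storage of FedVS, if no step is allowed to wait for them?*

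We settle this question. Let $d_{[S]}$ be the number of features held by the $S$ clients with the most features. To tolerate $S$ stragglers, it is necessary and sufficient for each client to store
$$\frac{d_{[S]}}{N-S-T}$$
field symbols per sample beyond its own data, as the number of samples grows. FedVS stores $d/K$ symbols per sample, where $d$ is the total number of features. Comparing the two gives the formula in the abstract.

Our protocol, FedPar, rests on two ideas. Responding clients already have their own features, so it suffices to share about $S$ parities across clients, provided both passes can be computed on this representation before the stragglers are known. Also, shares are multiplied only by matrices that all clients know. The correlated randomness needed for this is regenerated by the server and whichever clients respond.

With storage a factor $1+\varepsilon$ above the minimum and evenly divided features, the matrix products at a client cost $O(1/\varepsilon)$ times those in FedVS. The same holds for communication when $K=\Theta(N)$. The price is a constant number of additional exchanges per round, an occasional matrix product at the server, and more communication when $K\ll N$. For data with sufficiently many features, a second protocol tolerates $N-K-T$ stragglers with none of these costs.

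### Related works

**Coded private computation.** The threshold $2K+2T-1$ of FedVS is optimal among linear single-product schemes with MDS masks (Makkonen and Hollanti, 2024). For $T=1$, the condition on the masks can be dropped (D'Oliveira et al., 2026). With longer uploads, the scheme of Jia and Jafar (2020) computes a forward pass from $K+2T$ responses at the same storage. Precomputed matrix triples (Beaver, 1991; Mohassel and Zhang, 2017), combined with packed sharing, would lower this to $K+T$. However, every round uses up a triple. Our result removes the dependence on the number of rounds and goes below $K+T$.

**Dropout-resilient training.** COPML (So et al., 2020) keeps the model secret shared throughout training and requires an honest majority. pMPL (Song et al., 2022) uses a non-colluding privileged party to survive one dropout among three parties. Qiu et al. (2023) note that FedVS does not handle dropouts. Their protocol pads the missing embeddings and so is not lossless.

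**Borrowed techniques.** We use Reed–Solomon parities, the linearity of secret sharing (Benaloh, 1986), Beaver's masking, and openings padded by random codewords (Damgård and Nielsen, 2007). Our polynomial products follow MatDot codes (Dutta et al., 2020). Renewing many hints in one pass over the data is an idea from private information retrieval with preprocessing (see Ishai et al., 2024). Summing local Gram matrices over a vertical partition is due to Yu et al. (2006). Our two lower bounds are in the spirit of the share-size bound for ramp schemes and of Beaver's (1996) impossibility of unconditionally extending oblivious transfer.

## 2 Background and Motivations

### 2.1 Split vertical federated learning

There are $M$ samples, divided into fixed batches of size $b$. After quantization, client $n\in[N]$ holds data $X_n\in\mathbb F_p^{M\times d_n}$ and initial weights $W_n^0\in\mathbb F_p^{d_n\times h}$. Its embedding is $X_nW_n$. This covers the polynomial networks of FedVS, with $X_n$ listing all the element-wise powers of the features.

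Let $X=[X_1,\dots,X_N]$ and $d=\sum_n d_n$. Let $W$ stack the local weights, and let $X^{(j)}$ be the rows of batch $j$. In round $r$, the server announces a batch $j_r$, learns $H^r$, and broadcasts $G^r\in\mathbb F_p^{b\times h}$, where
$$H^r=X^{(j_r)}W^r,\qquad W^{r+1}=W^r-(X^{(j_r)})^{\top}G^r. \tag{1}$$
Here $G^r$ is the quantized embedding gradient, scaled by the learning rate. FedVS rounds the weights, whereas we round $G^r$. Section 5.3 shows that the convergence rate is unchanged. A client can recover its trained weights at any time by applying (1) to its own data.

We call the sequence $(j_r,G^r)_r$ the *schedule*. If every $H^r$ is computed exactly, the schedule does not depend on the protocol's random masks. We may therefore analyze each fixed schedule separately.

### 2.2 Straggler and privacy challenges

**Challenge 1: Stragglers in every step.** All clients take part in a preparation phase, which is independent of the schedule. Afterwards, in each communication step, any $S$ clients may send nothing. These sets are unknown in advance, may change between steps, and do not depend on the masks. Messages to a straggler wait in the network, and it reads them before it next responds. A protocol is *lossless* if the server always outputs every $H^r$, for all inputs over $\mathbb F_p$, all schedules and all straggler patterns. We write $R=N-S$.

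**Challenge 2: Limited storage.** A party's *storage* is the number of symbols it keeps beyond its own inputs. Its *storage rate* is the limit superior of this number divided by $M$, as $M\to\infty$ with the other parameters fixed. In FedVS, the rate is $d/K$ at a client and zero at the server.

**Threat model.** As in FedVS, parties follow the protocol, channels are private, and the adversary is either the server or a set of at most $T\ge1$ clients. A party's *view* consists of its inputs, its coins and all messages it has received. For each fixed schedule and straggler pattern, we consider the following conditions on views up to the output of any $H^r$.

- *Client privacy:* the law of the view of at most $T$ clients depends on $(X,W^0)$ only through their own inputs.
- *Server privacy:* the law of the server's view depends on $(X,W^0)$ only through $H^0,\dots,H^r$.
- *Joint privacy:* the law of the combined view of the server and at most $T$ clients depends on $(X,W^0)$ only through those clients' inputs and $H^0,\dots,H^r$.

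We require the first two. The third goes beyond the FedVS threat model and is studied in Section 5.2.

## 3 Preliminaries

Let $S\ge1$, $S+T<N$, $p\ge4N$ and $0\le\varepsilon\le1$. Put
$$\eta=\varepsilon/7,\qquad L=1+\lfloor\eta(R-T)\rfloor,\qquad \kappa=R-T-L+1\ge(1-\eta)(R-T).$$
We assume that $\kappa$ divides $b$ and $h$. Fix distinct field elements $\alpha_1,\dots,\alpha_N$, $\beta_1,\dots,\beta_\kappa$ and $\gamma_1,\dots,\gamma_{2N}$.

**Lagrange sharing** (Franklin and Yung, 1992; Yu et al., 2019). Cut a matrix $A$, by rows or by columns, into $\kappa$ equal segments. A matrix polynomial $F$ *carries* $A$ if $F(\beta_k)$ is the $k$th segment for every $k$. A *sharing* of $A$ is a uniformly random polynomial of degree less than $\kappa+T$ that carries $A$. Client $m$ receives the share $F(\alpha_m)$.

Any $\kappa+T\le R$ shares determine $F$. Any $T$ shares are uniform, whatever $A$ is, because evaluation at the $\beta_k$ and at $T$ further points is a bijection on these polynomials.

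**Splittings.** A *splitting* of $A$ is a pair with $A_{\sf s}+A_{\sf c}=A$, where the server knows $A_{\sf s}$ and every client knows $A_{\sf c}$.

Call a linear space $\mathcal C$ of tuples $(c_1,\dots,c_N)$ *recoverable* if any $R$ components determine the tuple. Suppose that client $m$ can compute $c_m$ for some $c\in\mathcal C$, and that $\pi$ is a public linear map on $\mathcal C$. The procedure $\mathsf{Split}$ produces a splitting of $\pi(c)$:

1. A *pad* $z$ is drawn uniformly from $\mathcal C$. Client $m$ is given $z_m$ and $\pi(z)$.
2. Client $m$ uploads $c_m+z_m$.
3. The server recovers $c+z$ from $R$ uploads and takes $\pi(c+z)$ as its part. The clients take $-\pi(z)$.

The clients supply the pads. When the pads for a pair $(\mathcal C,\pi)$ run out, every client is asked to draw one and distribute it as in step 1. The server names $R$ clients that have finished, and their pads serve the next $R$ calls, one per call. No pad is sent to the server.

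**Layers.** For each column index $t$, consider the set $\{n:d_n\ge t\}$, and group together the indices that give the same nonempty set. Each group is a *layer*: a set $I$ of owners, each contributing $w_I$ columns. With $S_I=\min(S,|I|)$,
$$\sum_I w_I|I|=d,\qquad \sum_I w_IS_I=d_{[S]},\qquad \sum_{I\ni m}w_I=d_m. \tag{2}$$
Evenly divided features give the single layer $I=[N]$. Put $L_I=1+\lfloor\eta S_I\rfloor$ and $P_I=S_I+L_I-1$.

## 4 Protocol Description

### 4.1 Overview

FedPar maintains a splitting of the current weights $W$. A *hint* for batch $j$ consists of a uniform matrix $V\in\mathbb F_p^{d\times h}$, hidden from the clients, together with a splitting of $X^{(j)}V$.

In a forward pass, the clients learn $W-V$ and multiply their stored data by it. The hint supplies the missing term. A backward pass is a multiplication by the public matrix $G^r$. Hints are made
$$e=1+\lfloor\delta\min(b,d)/h\rfloor,\qquad\text{where }\delta=\eta\,d_{[S]}/d,$$
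at a time, and each is used once.

### 4.2 Data preparation

**Parity sharing.** The following is done for each batch and each layer $I$. Write $A_n\in\mathbb F_p^{b\times w_I}$ for the block of owner $n\in I$. Let $(\ell_n)_{n\in I}$ be the Lagrange basis on the points $(\alpha_n)_{n\in I}$, and define
$$f=\sum_{n\in I}\ell_nA_n,\qquad\text{so that } \deg f<|I| \text{ and } f(\alpha_n)=A_n.$$
Each owner distributes a sharing $F_n$ of $A_n$, cut by rows. Client $m$ keeps only the values at $\alpha_m$ of
$$\Phi_i=\sum_{n\in I}\ell_n(\gamma_i)F_n,\qquad i\in[P_I]. \tag{3}$$
Each $\Phi_i$ has degree less than $\kappa+T$ and carries the parity $f(\gamma_i)$.

**Model splitting.** Client $n$ draws a uniform matrix $E_n$. It sends $E_n$ to all clients and $W_n^0-E_n$ to the server.

### 4.3 Training operations

The next lemma provides the four operations that training needs. In each of them, what a client computes does not depend on who straggles.

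**Lemma 4.1.** *For any batch $j$, calls to $\mathsf{Split}$ produce a splitting of each of the following:*

*(a) $X^{(j)}$;*

*(b) $X^{(j)}Q$, for any $Q\in\mathbb F_p^{d\times h}$ known to the clients;*

*(c) $(X^{(j)})^\top G$, for any $G\in\mathbb F_p^{b\times h}$ known to the clients;*

*(d) $ZV$, where the clients know $Z$ and hold a sharing of $V$ cut by columns.*

*Proof.* Splittings can be added and concatenated, so for (a)–(c) it suffices to treat one layer.

For an integer $D$, consider matrix polynomials $u,\varphi_1,\dots,\varphi_{P_I}$ such that $\deg u<D$, $\deg\varphi_i<\kappa+T$, and $\varphi_i$ carries $u(\gamma_i)$ by rows. Let $\mathcal C(D)$ be the linear space of the resulting tuples, whose $m$th component lists all $\varphi_i(\alpha_m)$, together with $u(\alpha_m)$ if $m\in I$.

Any $R$ components determine every $\varphi_i$, and hence $P_I$ values of $u$. They also contain at least $|I|-S_I$ values $u(\alpha_m)$. In total, $u$ is known at no fewer than
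$$P_I+|I|-S_I=|I|+L_I-1 \tag{4}$$
points. Thus $R$ components determine all the polynomials, and $\mathcal C(D)$ is recoverable, whenever $D\le |I|+L_I-1$.

(a) The blocks $A_m$ and the stored values (3) form an element of $\mathcal C(|I|)$ with $u=f$. Take $\pi=(u(\alpha_n))_{n\in I}$.

(b) Let $Q_n$ be the rows of $Q$ that match the columns of $A_n$. Partition $I$ into $\lceil |I|/L_I\rceil$ groups of size at most $L_I$. For a group $J$, let $q_J$ be the interpolating polynomial with $q_J(\alpha_n)=Q_n$ for $n\in J$. Its degree is less than $L_I$. Client $m$ computes
$$\Phi_i(\alpha_m)\,q_J(\gamma_i)\quad(i\in[P_I]),\qquad\text{and}\quad A_m\,q_J(\alpha_m)\ \text{ if }m\in I.$$
These values form an element of $\mathcal C(|I|+L_I-1)$, with $u=fq_J$ and $\varphi_i=\Phi_i\,q_J(\gamma_i)$. Take $\pi=\sum_{n\in J}u(\alpha_n)$, which equals $\sum_{n\in J}A_nQ_n$. Then add over the groups.

(c) Let $G_1,\dots,G_\kappa$ be the row segments of $G$. Partition $[\kappa]$ into $\lceil\kappa/L\rceil$ groups of size at most $L$. For a group $J$, let $g_J$ be the interpolating polynomial with $g_J(\beta_k)=G_k$ for $k\in J$. Put $u=f^\top G$ and $\varphi_{i,J}=\Phi_i^\top g_J$. Client $m$ can compute every $\varphi_{i,J}(\alpha_m)$, and also $u(\alpha_m)=A_m^\top G$ if $m\in I$. We have
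$$\deg u<|I|,\qquad \deg\varphi_{i,J}\le\kappa+T+L-2=R-1,\qquad \sum_J\sum_{k\in J}\varphi_{i,J}(\beta_k)=u(\gamma_i). \tag{5}$$
Let $\mathcal C$ be the space of evaluation tuples of all polynomials satisfying (5). Any $R$ components determine every $\varphi_{i,J}$, then every $u(\gamma_i)$, and then $u$ by (4). So $\mathcal C$ is recoverable. Take $\pi=(u(\alpha_n))_{n\in I}$.

(d) Let $v$ be the sharing of $V$. The polynomial $Zv$ has degree less than $\kappa+T$ and carries $ZV$ by columns. Use the space of evaluation tuples of polynomials of such degree, and let $\pi$ be the carried matrix. ∎

**Algorithm 1: a round of FedPar on batch $j$.** Each request to the clients ends once $R$ of them have answered.

1. *Hint renewal.* This step runs only if the clients report that batch $j$ has no hint left.
   - Split $X^{(j)}=X_{\sf s}+X_{\sf c}$ by (a).
   - The server draws a uniform $\mathbf V\in\mathbb F_p^{d\times eh}$ and distributes a sharing of it. Split $X_{\sf c}\mathbf V$ by (d).
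   - The server adds $X_{\sf s}\mathbf V$ to its part. This gives a splitting of $X^{(j)}\mathbf V$.
   - Cut the columns into $e$ hints $(V,Y_{\sf s},Y_{\sf c})$, each with $Y_{\sf s}+Y_{\sf c}=X^{(j)}V$.
   - For each hint, the server distributes fresh sharings of $V$ and $Y_{\sf s}$. Client $m$ stores these shares and the value at $\alpha_m$ of the polynomial of degree less than $\kappa$ that carries $Y_{\sf c}$. All three matrices are cut by columns. Everything else from the renewal is erased.
2. *Model masking.* The server collects shares of $V$ and $Y_{\sf s}$ for the next hint, and broadcasts $W_{\sf s}-V$. The clients add $W_{\sf c}$ to obtain $Q=W-V$.
3. *Forward pass.* Split $X^{(j)}Q=U_{\sf s}+U_{\sf c}$ by (b). Client $m$ uploads the value at $\alpha_m$ of the polynomial of degree less than $\kappa$ that carries $U_{\sf c}+Y_{\sf c}$, which it can compute by linearity. The server interpolates and outputs $U_{\sf s}+Y_{\sf s}+(U_{\sf c}+Y_{\sf c})$. The hint is erased.
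4. *Backward pass.* The server broadcasts $G$. Split $(X^{(j)})^\top G$ by (c). Each side subtracts its part from its part of $W$.

## 5 Theoretical Analyses

### 5.1 Straggler resilience and privacy analysis

**Theorem 5.1 (Straggler resilience).** *FedPar is lossless against $S$ stragglers for any number of rounds. Each client stores at most*
$$(1+\varepsilon)\frac{M\,d_{[S]}}{N-S-T}+C$$
*symbols, and the server stores at most $C$. Here $C$ depends neither on $M$ nor on the number of rounds.*

*Proof.* Every request needs only $R$ answers, from any clients. The clients' part of each splitting is determined by pad messages, and their shares of hints come from the server. A returning straggler therefore restores its state from the messages addressed to it, without repeating any product it missed.

Suppose that $W_{\sf s}+W_{\sf c}=W^r$ at the start of round $r$, as holds for $r=0$. Step 3 outputs $X^{(j)}(W^r-V)+X^{(j)}V=H^r$, and step 4 leaves a splitting of $W^{r+1}$. Losslessness follows by induction.

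By (2), the parity shares take $\sum_I Mw_IP_I/\kappa\le(1+\eta)Md_{[S]}/\kappa$ symbols. A hint, with one symbol marking its presence, takes at most $2(b+d)h/\kappa$ symbols. Between rounds, a batch has at most $e-1\le\delta\min(b,d)/h$ hints. All hints together thus take at most
$$\frac Mb\cdot\frac{2\delta\min(b,d)(b+d)}{\kappa}\le\frac{4\delta Md}{\kappa}=\frac{4\eta Md_{[S]}}{\kappa}.$$
Now use $\kappa\ge(1-\eta)(R-T)$ and $(1+5\eta)/(1-\eta)\le1+7\eta$, which holds for $\eta\le1/7$. The weights, the pads and the working memory for one batch are counted in $C$. ∎

**Theorem 5.2 (Privacy against colluding clients).** *FedPar has client privacy.*

*Proof.* Fix the inputs, and give the coalition every pad and every $E_n$. These and its own coins have a law that does not depend on the inputs, so we condition on them. Apart from the schedule and the straggler pattern, the coalition receives two further kinds of messages:

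1. at most $T$ shares of each sharing made by the server or another client;
2. one matrix $W_{\sf s}-V$ per round.

A call to $\mathsf{Split}$ with target $A$ returns $A+\pi(z)$ and $-\pi(z)$. These do not depend on the randomness of any sharing. Hence our conditioning fixes $W_{\sf s}$ in every round. If we also fix all the matrices $V$, then every matrix that is shared is fixed.

The sharings use independent randomness. So the messages of the first kind are jointly uniform and independent of the matrices $V$. Each $V$ is uniform and is used in only one round. The messages of the second kind are therefore jointly uniform and independent of those of the first kind. ∎

**Theorem 5.3 (Privacy against the server).** *FedPar has server privacy.*

*Proof.* We generate the server's view in order from the embeddings alone, even allowing it all $N$ uploads in every step.

Its own coins are independent of the inputs, and the matrices $W_n^0-E_n$ are uniform. In a call to $\mathsf{Split}$, the pad is independent of $c$ and of the server's earlier view. So $c+z$ is uniform on $\mathcal C$ and independent of that view. The shares collected in step 2 are ones that the server itself created. The last uploads in step 3 are determined by $U_{\sf c}+Y_{\sf c}=H^r-U_{\sf s}-Y_{\sf s}$, which is a function of $H^r$ and the earlier view. ∎

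**Theorem 5.4 (Storage lower bound).** *Consider any protocol that has client privacy and is lossless against $S$ stragglers. Suppose that after preparation each client stores at most $\sigma$ symbols and the server at most $\sigma_0$. If $M\ge d_{[S]}$, then*
$$\max(N-S-T,0)\,\sigma+\sigma_0\ \ge\ (M-d_{[S]})\,d_{[S]}.$$

*Proof.* Let the $S$ clients with the most features be silent after preparation. Give them the combined data $\binom{\mathrm{Id}}{Y}$, where $Y$ is a uniform $(M-d_{[S]})\times d_{[S]}$ matrix. Set all other data, and $W^0$, to zero.

For each sample $t$ in turn, use the following rounds:

1. Run the batch containing $t$. Let $G$ have a $1$ in the first column of the row of $t$, and zeros elsewhere.
2. Run every batch with $G=0$.
3. Run the batch containing $t$ with the negative of the first $G$. This resets $W$ to zero.

By (1), the rounds in item 2 reveal column $t$ of $-XX^\top$. The whole schedule thus reveals $XX^\top$, which contains $Y$ as a block.

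These rounds use only fresh coins and the states stored by the server and the $R$ responding clients. Those states therefore determine $Y$. By client privacy, the joint state $\Sigma$ of any $\min(T,R)$ responding clients is independent of $Y$. With entropy measured in field symbols,
$$(M-d_{[S]})d_{[S]}=\mathrm H(Y\mid\Sigma)\le\mathrm H(\text{the remaining states})\le\max(R-T,0)\,\sigma+\sigma_0.\qquad∎$$

**Corollary 5.5 (Optimal resilience).** *Let $K+T<N$. Consider lossless protocols with client and server privacy, client storage rate at most $d/K$, and server storage rate zero. Under the conventions of Section 3, the largest number of stragglers that such a protocol can tolerate is*
$$S^*=\max\{S:\ K\,d_{[S]}\le(N-S-T)\,d\}\ \ge\ N-K-T.$$
*For evenly divided features, $S^*=\lfloor N(N-T)/(N+K)\rfloor$.*

*Proof.* Theorems 5.1–5.3 with $\varepsilon=0$ give achievability. For the converse, divide the bound of Theorem 5.4 by $M$ and let $M\to\infty$. The value $S=N-K-T$ satisfies the inequality because $d_{[S]}\le d$. For evenly divided features, $d_{[S]}=Sd/N$, and the inequality becomes $S(N+K)\le N(N-T)$. ∎

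Whenever the inequality is strict at $S^*$, some $\varepsilon>0$ also meets the storage budget, and the cost bounds of Section 5.4 apply. For evenly divided features, strictness means $KS^*+1\le N(N-S^*-T)$, so $\varepsilon=1/(KS^*)$ suffices.

### 5.2 Collusion between the server and clients

FedPar relies on the server not colluding with clients. At a different storage cost, this assumption can be removed.

**Theorem 5.6 (Joint privacy).** *Let $\kappa=N-S-T$. There is a jointly private protocol, lossless against $S$ stragglers, in which each client stores $M(M+h)/\kappa+Mh$ symbols. In each round, a client performs $O(Mbh/\kappa+bh)$ operations, uploads $bh/\kappa$ symbols, and sends nothing to other clients.*

*Proof.* Let $B^r\in\mathbb F_p^{M\times h}$ be the sum of $G^0,\dots,G^{r-1}$, each placed in the rows of its batch. By (1),
$$XW^r=\sum_nX_nW_n^0-\Big(\sum_nX_nX_n^\top\Big)B^r.$$
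During preparation, client $n$ shares each batch of rows of $X_nW_n^0$ and of $X_nX_n^\top$, cut by rows. Every client adds its shares over $n$. For batch $j$, this leaves it with its values of two polynomials $\Psi_j$ and $\Gamma_j$.

During training, each client maintains $B^r$, and client $m$ uploads $\Psi_j(\alpha_m)-\Gamma_j(\alpha_m)B^r$. The polynomial $\Psi_j-\Gamma_jB^r$ has degree less than $\kappa+T=R$ and carries $H^r$. So the protocol is lossless.

For privacy, enlarge the coalition to exactly $T$ clients. Its shares of the other clients' matrices are uniform. In each round, its own $T$ uploads and $H^r$ determine the whole polynomial, and hence all uploads. ∎

If $d\ge M+(K+1)h$, taking $\kappa=K$ tolerates $N-K-T$ stragglers within the storage, communication and order of per-round computation of FedVS. The only extra work is forming the local Gram matrices and initial embeddings once.

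The quadratic dependence on $M$ cannot be avoided unless the responding clients have an honest majority. This is so even if each client has a single feature.

**Theorem 5.7 (Cost of joint privacy).** *Let $S\ge1$, let $T<N-S\le2T$, and let $M/b$ be even. In any jointly private protocol that is lossless against $S$ stragglers, some client stores at least $M^2/(2b(N-S))$ bits. This holds regardless of the communication and of the server's storage.*

The proof is in Appendix A. In this range, no protocol with a finite storage rate can drop the non-collusion assumption.

### 5.3 Convergence analysis

Interpret data entries in units of $2^{-l_x}$ and weights in units of $2^{-(l_x+l_g)}$. Let $\mathcal L_j(\theta)$ be the loss on the quantized batch $j$, where $\theta$ collects the server and client parameters. Let $\mathcal L$ be the average over batches.

With learning rate $\zeta$, the server takes a gradient step on its own parameters. It forms $G^r$ by independent unbiased stochastic rounding of the entries of $2^{l_g}\zeta\nabla_H\mathcal L_{j_r}$. As in FedVS, we take $p$ large enough that the embeddings do not wrap around.

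**Proposition 5.8.** *Suppose that $\mathcal L\ge\mathcal L^*$ is $\Lambda$-smooth, that batches are drawn independently and uniformly, and that $\mathbb E_j\|\nabla\mathcal L_j-\nabla\mathcal L\|^2\le v^2$. Suppose also that every real data batch has Frobenius norm at most $a$. For $\tau$ rounds with $\zeta=1/(\Lambda\sqrt\tau)$ and $2^{-l_g}\le\zeta$,*
$$\frac1\tau\sum_{r<\tau}\mathbb E\|\nabla\mathcal L(\theta^r)\|^2\le\frac{2\Lambda(\mathcal L(\theta^0)-\mathcal L^*)+v^2+ha^2/4}{\sqrt\tau}.$$

*Proof.* We follow the standard argument of Ghadimi and Lan (2013). By losslessness, $\theta^{r+1}=\theta^r-\zeta(\nabla\mathcal L_{j_r}(\theta^r)+\xi^r)$, where $\xi^r$ comes from rounding. Given $\theta^r$ and $j_r$, the rounding errors are independent, with mean zero and variance at most $1/4$. So $\xi^r$ has conditional mean zero and $\mathbb E\|\xi^r\|^2\le ha^2/4$. Smoothness and $\Lambda\zeta\le1$ give
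$$\mathbb E\mathcal L(\theta^{r+1})\le\mathbb E\mathcal L(\theta^r)-\tfrac\zeta2\,\mathbb E\|\nabla\mathcal L(\theta^r)\|^2+\tfrac{\Lambda\zeta^2}{2}\big(v^2+ha^2/4\big).$$
Sum over $r$ and divide by $\zeta\tau/2$. ∎

### 5.4 Complexity analysis

**Data sharing.** Client $n$ sends $NMd_n/\kappa$ symbols of data shares, once. This is the cost in FedVS with $\kappa$ in place of $K$.

**Training rounds.** We amortize each renewal over the $e$ rounds that use its hints, and each supply of pads over its $R$ calls. The first renewal of each batch and the first supply of pads are charged to preparation. Let $\mu=\min(S,N-S-T)$, let $\nu=N/\mu$, and let $\lambda$ be the number of layers.

**Theorem 5.9 (Cost per round).** *For $0<\varepsilon\le1$, FedPar has the following amortized costs.*

1. *Client $m$ spends $O\big(bh(d_m+d/\mu)/\varepsilon\big)$ operations on matrix products.*
2. *Each client sends and receives $O\big(\lambda\nu^3(b+d)h/\varepsilon\big)$ symbols.*
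3. *The server spends $O\big(bdh\,[\nu/(\varepsilon\min(b,d))]^{0.19}\big)$ operations on matrix products.*

*All other encoding and decoding takes $\mathrm{poly}(N)(b+d)h/\varepsilon$ operations.*

The proof is in Appendix B. To compare with FedVS, take evenly divided features, $S=S^*$, and $N\ge2K+2T-1$, so that FedVS can run. Then
$$S^*\ge N-K-T\ge K,\qquad N-S^*-T\ge\frac{K(N-T)}{N+K}\ge \frac K2 .$$
Hence $\mu\ge K/2$. A client's products cost $O(bdh/(\varepsilon K))$, against $O(bdh/K)$ in FedVS. Its communication is $O((N/K)^3(b+d)h/\varepsilon)$, against $O((b+d)h)$ for the model shares and gradient in FedVS. For fixed $N$ and $\varepsilon$, the server's product costs $o(bdh/K)$ as $\min(b,d)\to\infty$.

## 6 Numerical Comparison

The table lists the number of stragglers tolerated by $N=28$ clients with evenly divided features and storage rate $d/K$. The entries are values of the formulas above. We have not run experiments.

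| $(K,T)$ | FedVS | Jia–Jafar | Packed triples | FedPar (optimal) |
|---|---|---|---|---|
| $(13,1)$ | 1 | 13 | 14 | **18** |
| $(8,4)$ | 5 | 12 | 16 | **18** |
| $(2,12)$ | 1 | 2 | 14 | **14** |

The three baselines cover the forward pass only, and the storage for triples is not counted. The FedPar entries cover every training step, for any number of rounds.

## 7 Conclusion

At the storage rate and in the threat model of FedVS, the optimal number of stragglers for evenly divided features is $\lfloor N(N-T)/(N+K)\rfloor$, and these clients may leave permanently. The optimality concerns resilience and storage as the number of samples grows, for protocols that accept all inputs over the field. We do not claim that the communication or the server's computation is optimal.

## Appendix

### A Proof of Theorem 5.7

**The instance.** Fix $R$ responding clients and divide them into two groups of size at most $T$. All other clients are silent after preparation. Set every input to zero except one column $x\in\mathbb F_p^M$ of a silent client's data. Write $\Pr_x$ for the resulting distribution.

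Call half of the batches *left* and the other half *right*. Use the schedule from the proof of Theorem 5.4, with $t$ ranging over the right samples and item 2 ranging over the left batches only. Call the round in item 2 for sample $t$ and batch $j$ the *test* $(t,j)$. There are $M^2/(4b)$ tests.

Rounds in item 1 output zero. In the other rounds for sample $t$, the first column of the output is $-x_t$ times the restriction of $x$ to the current batch, and the other columns vanish. So $x=0$ gives zero in every round. If $x$ is the indicator vector of $t$ and one sample of batch $j$, then all outputs before test $(t,j)$ are zero, and the output of that test is nonzero.

**Transcripts.** Let $\Sigma_1,\Sigma_2$ be the states stored by the two groups after preparation. Let $\Pi_r$ consist of the server's view and all training messages between the groups, up to the output of $H^r$. Joint privacy applies separately to $(\Sigma_1,\Pi_r)$ and to $(\Sigma_2,\Pi_r)$.

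For a transcript $\omega$, let $\omega_{\rm prep}$ be the part that the server saw during preparation. The two groups and the server use independent coins during training, so
$$\Pr_x[\Sigma_1=s_1,\Sigma_2=s_2,\Pi_r=\omega]=\Pr_x[s_1,s_2,\omega_{\rm prep}]\;\phi_\omega(s_1)\,\psi_\omega(s_2), \tag{6}$$
for nonnegative functions $\phi_\omega,\psi_\omega$ that do not depend on $x$.

**Each test uses two bits.** Let round $r$ be a test, and let $x$ be the corresponding indicator vector. Take a value $\omega'$ of $\Pi_r$ with positive probability under $\Pr_0$, and let $\omega$ be the corresponding value of $\Pi_{r-1}$. By privacy, $\Pr_x[\omega]=\Pr_0[\omega]>0$. For $i=1,2$, let $\Omega_i$ be the support of $\Sigma_i$ under $\Pr_0[\,\cdot\mid\omega']$.

We claim that under $\Pr_x[\,\cdot\mid\omega]$ the events $\Sigma_1\in\Omega_1$ and $\Sigma_2\in\Omega_2$ cannot both occur. Otherwise, some $(s_1,s_2)\in\Omega_1\times\Omega_2$ has $\Pr_x[s_1,s_2,\omega_{\rm prep}]>0$. Applying (6) to the input $0$ shows that $\phi_{\omega'}(s_1)>0$ and $\psi_{\omega'}(s_2)>0$. Applying it to $x$ then gives $\Pr_x[\omega']>0$. But the server outputs zero on $\omega'$, which contradicts losslessness for $x$.

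Put $u_i=\Pr_0[\Sigma_i\in\Omega_i\mid\omega]$. The outputs for $0$ and $x$ agree through round $r-1$, so joint privacy gives $u_i=\Pr_x[\Sigma_i\in\Omega_i\mid\omega]$. By the claim, $u_1+u_2\le1$, and hence $u_1u_2\le1/4$.

From now on we work under $\Pr_0$ and measure information in bits. The law of $\Sigma_i$ given $\omega'$ is supported on $\Omega_i$. Its relative entropy with respect to the law of $\Sigma_i$ given $\omega$ is therefore at least $\log_2(1/u_i)$. These two lower bounds sum to at least $2$. Averaging over $\omega'$ yields
$$\mathrm I(\Sigma_1;\Pi_r\mid\Pi_{r-1})+\mathrm I(\Sigma_2;\Pi_r\mid\Pi_{r-1})\ge2.$$
Summing over the tests with the chain rule gives $\mathrm H(\Sigma_1)+\mathrm H(\Sigma_2)\ge M^2/(2b)$. The two groups contain $R$ clients in total, so one of these clients stores at least $M^2/(2bR)$ bits. ∎

### B Proof of Theorem 5.9

The definitions give $\kappa\ge6\mu/7$ and
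$$P_I\le2S_I,\qquad \Big\lceil\frac\kappa L\Big\rceil\le\frac2\eta,\qquad \Big\lceil\frac{|I|}{L_I}\Big\rceil\le\frac{2|I|}{\eta S_I}\le\frac{2\nu}{\eta}.$$
Since $d_{[S]}/d\ge S/N\ge1/\nu$, we also have
$$eh\ge\delta\min(b,d)\ge\frac\eta\nu\min(b,d). \tag{7}$$

**Client products.** In operation (b), one group in layer $I$ costs $O\big(bw_Ih(\mathbf 1_{m\in I}+P_I/\kappa)\big)$. Sum over groups and layers, using (2) and $|I|/S_I\le1+|I|/S$. The total is $O\big(bh(d_m+d/S+d/\kappa)/\eta\big)$.

Operation (c) costs $O\big(bh(d_m+d_{[S]}/(\eta\kappa))\big)$. Operation (d) costs $O(bdeh/\kappa)$ once per $e$ rounds. Operation (a) involves no matrix product. This proves item 1.

**Communication.** Define the *size* of a call to $\mathsf{Split}$ as the length of its longest component plus the length of $\pi(c)$. A client sends and receives pad messages for at most $N$ peers once per $R$ calls. Its amortized traffic is thus $O(N/R)=O(\nu)$ times the size.

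Summed over layers and groups, the sizes are as follows.

| Operation | Size | Frequency |
|---|---|---|
| (a) | $O(bd)$ | once per $e$ rounds |
| (b) | $O(\lambda\nu^2bh/\eta)$ | every round |
| (c) | $O(dh/\eta)$ | every round |
| (d) | $O(beh)$ | once per $e$ rounds |

By (7), $bd/e\le\nu(b+d)h/\eta$. All other messages, including the server's sharings, add $O((b+d)h)$ symbols per round. This proves item 2.

Sampling pads, evaluating polynomials and interpolating act entry by entry on vectors of length $\mathrm{poly}(N)$. The same count therefore gives the bound on encoding and decoding.

**Server product.** A renewal multiplies a $b\times d$ matrix by a $d\times eh$ matrix. Let $t=\min(b,d,eh)$, which is at least $(\eta/\nu)\min(b,d)$ by (7). Strassen's (1969) algorithm multiplies two $t\times t$ matrices in $O(t^{\log_27})$ operations. Applied to $t\times t$ tiles, it computes the product in $O(bdeh/t^{3-\log_27})$ operations. Dividing by $e$ and using $3-\log_27>0.19$ proves item 3. ∎
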